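\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}

\title{The False Discovery Rate of the continuous step-up procedure
under L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A window of unit length slides over a domain of length $T$, and the sum of the
data in the window is tested at every position. For Brownian or Poisson noise,
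the linear step-up procedure is known to keep the false discovery rate (FDR),
measured by volume, below its nominal level $\alpha$. We determine what remains
of this guarantee for an arbitrary L\'evy noise. When there is no signal, the
largest possible FDR is $1-(\log(T/\alpha))^{-(1+o(1))\alpha/e}$ as
$\alpha\to0$, uniformly in $T\ge1$. There is also a single compound Poisson
noise for which the FDR comes arbitrarily close to $1$ at every nominal level.
Over all signals, the largest FDR has exact order
$1\wedge\alpha\{\log\log(T/\alpha)+\log(T\wedge\alpha^{-1})\}$. A correction of
the level by a factor of order $\log\log T$ is therefore necessary and
sufficient. The iterated logarithm also governs the ordinary
Benjamini--Hochberg procedure applied to moving sums of i.i.d.\ variables.
\end{abstract}

\noindent\textit{Keywords:} continuous testing; false discovery rate; L\'evy
process; noise stability; scan statistic; step-up

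\section{Introduction}

\subsection{Motivations}

A common way to locate a signal in a long record is to slide a window along it
and test each position. Blanchard, Delattre and Roquain \cite{BDR} showed how to
do this without a grid. They extended the step-up procedure of Benjamini and
Hochberg \cite{BH} to a continuum of hypotheses, and proved that it controls the
expected proportion, by volume, of false rejections. For the uncorrected
procedure, their theorem requires the positive regression dependence (PRDS)
condition of Benjamini and Yekutieli \cite{BY}. Two of their applications use a
sliding window: Gaussian white noise and the Poisson process (Corollaries~4.3
and~4.5 in \cite{BDR}). In each, PRDS is checked by an argument specific to the
law of the noise.

Both noises are L\'evy processes. So is the compound Poisson process, which
describes DNA words that occur in clumps (Robin \cite{Rob}). For every such
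noise, the window sums are stationary, they are increasing functions of
independent increments, and they are independent once the windows are disjoint.
It is natural to ask whether this structure is enough. \emph{Does the step-up
procedure control the FDR for every L\'evy noise, and if not, by how much can it
fail?}

The question is of interest even when there is no signal. As noted in
Section~1.3 of \cite{BDR}, the FDR is then the level of a global test that needs
no estimate for the supremum of the scan process.

\subsection{Contribution and presentation of this work}

We show that control fails, and we determine the size of the failure. Let $T$ be
the length of the domain in units of the window, and put $K=\log\log(T/\alpha)$.
Without signal, the worst FDR is
\[
1-\exp\{-(1+o(1))\,\alpha K/e\}
\]
as $\alpha\to0$, uniformly in $T$ (Theorem~\ref{thm:null}). With an arbitrary
signal, a term $\log(T\wedge\alpha^{-1})$ is added to $K$, and our upper and
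lower bounds match up to absolute constants (Theorem~\ref{thm:signal}). The upper
bounds need no assumption on the moments or the tails of the noise.

Here is an informal explanation. Whatever the noise, a $p$-value that is below
$u$ typically stays there for a time at least of order $1/\log(1/u)$. A spurious
rejection set therefore has a volume between about $1/\log(T/\alpha)$ and $1$.
On the logarithmic scale this range has length $K$, and a suitable noise has a
separate kind of excursion for each part of it. The constant $1/e$ appears
because the length of a short excursion cannot be nearly deterministic: in the
limit, its law is always a mixture of exponentials.

Section~\ref{sec:setting} describes the model and Section~\ref{sec:tools} the
tools. The results and their applications are stated in Section~\ref{sec:main}
and proved in Section~\ref{sec:proofs}, apart from one construction given in the
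Appendix. Section~\ref{sec:disc} discusses what is left open.

\subsection{Relationship to earlier work}

\textit{Scanning with FDR control.} The volume FDR is due to Perone Pacifico
\textit{et al.}\ \cite{PGVW}; Siegmund, Zhang and Yakir \cite{SZY} count clusters
instead. Picard, Reynaud-Bouret and Roquain \cite{PRR} developed the approach of
\cite{BDR} for Poisson scans. Their FDR guarantee again rests on positive
dependence. Otherwise they refer to the correction of \cite{BDR} for arbitrary
dependence, which costs a factor $\log T$ (see Section~\ref{sec:calib}).

\textit{Local dependence.} For a fixed moving average with suitably light tails,
Clarke and Hall \cite{CH} showed that the Benjamini--Hochberg procedure behaves
asymptotically as under independence. Corollary~\ref{cor:finite} shows that no
such statement holds uniformly over window lengths and noise laws. Nguyen and
Fithian \cite{NF} modify the procedure so that it is valid under a given
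dependency graph, and they bound the FDR of the unmodified procedure in terms of
that graph. The graph alone cannot give our upper bounds. For $T=1$ it is
complete, and the worst-case factor of \cite{BY} diverges as the grid is refined.
To our knowledge, the worst-case FDR for moving sums has not been determined
before.

\textit{Techniques.} Lemma~\ref{lem:stab} adapts Peres's proof \cite{Per} of the
noise stability of weighted majority. Its factor $\sqrt{\log(1/u)}$ is obtained
as in the level-one inequality (Talagrand \cite{Tal}; see Keller and Klein
\cite{KK} for biased halfspaces). Weighting a cluster by its size is classical
(Aldous \cite{Ald}, Berman \cite{Ber}). So is the fact that sojourn times of
reversible Markov chains are mixtures of exponentials (Keilson \cite{Kei}).
Moving sums are not Markov, and we use exchangeability to reach a similar
conclusion uniformly in the noise. Finally, we bound the FDP by a functional of
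the noise alone, in the manner of Su \cite{Su}, who also obtains a term
$\alpha\log(1/\alpha)$.

\section{Setting}\label{sec:setting}

\subsection{The model and the $p$-value process}

Let $L=(L_t)_{t\in\R}$ be a real c\`adl\`ag process with stationary independent
increments and $L_0=0$. Its law is known. For some $T\ge1$, we observe
\[
X_t=F(t)+L_t,\qquad 0\le t\le T+1,
\]
where $F$ is an unknown c\`adl\`ag function. The \emph{signal} is
$\mu(t)=F(t+1)-F(t)$. Every c\`adl\`ag function on $[0,T]$ is the signal of some
$F$. For each $t\in[0,T]$ we test $H_t$: ``$\mu(t)\le0$'', and $\cH_0$ denotes
the set of $t$ for which $H_t$ is true. Put
\[
S_t=L_{t+1}-L_t,\qquad G(x)=\P(S_0\ge x),\qquad
p_t=G(X_{t+1}-X_t)=G(S_t+\mu(t)).
\]
We have $\P(G(S_t)\le u)\le u$, and $p_t\ge G(S_t)$ on $\cH_0$. The process
$(p_t)$ is jointly measurable, so it is a $p$-value process in the sense of
\cite{BDR}.

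The process $S$ is stationary. It is also reversible, since $(S_{(-t)-})_t$ is
the window process of $(L_1-L_{(1-t)-})_t$, which has the law of $L$.

\subsection{The step-up procedure}

Let $\Lambda$ be Lebesgue measure, let $\alpha\in(0,1)$, and write
\[
\eps=\alpha/T,\qquad K=\log\log(1/\eps).
\]
A procedure is a jointly measurable random set $R\subset[0,T]$ determined by
$X$. Its false discovery proportion is $\FDP=\Lambda(R\cap\cH_0)/\Lambda(R)$,
with $0/0=0$, and $\FDR=\E[\FDP]$. It is \emph{self-consistent} \cite{BR,BDR} if
$R\subset\{t:p_t\le\eps\Lambda(R)\}$. The linear step-up procedure is
\[
R=\{t:p_t\le\eps\hat r\},\qquad
\hat r=\max\bigl\{r\ge0:\Lambda\{t\in[0,T]:p_t\le\eps r\}\ge r\bigr\}.
\]
It satisfies $\Lambda(R)=\hat r$, so it is self-consistent. For this procedure we
study
\[
\FDR_0^*(\alpha,T)=\sup_{L}\FDR\quad(\mu\equiv0),\qquad
\FDR^*(\alpha,T)=\sup_{L,\,\mu}\FDR .
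\]
Both will be analysed through the volumes produced by the noise alone,
\[
N(r)=\Lambda\{t\in[0,T]:G(S_t)\le\eps r\},\qquad \E N(r)\le\alpha r .
\]
When $\mu\equiv0$, the FDR of the step-up procedure is
\begin{equation}\label{eq:null}
\P(\hat r>0)=\P\bigl(N(r)\ge r\text{ for some }r>0\bigr).
\end{equation}
For any signal and any self-consistent procedure with $\Lambda(R)>0$,
\begin{equation}\label{eq:link}
\FDP\le 1\wedge\frac{N(\Lambda(R))}{\Lambda(R)} .
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may change from
line to line.

\section{Main concepts and tools}\label{sec:tools}

\subsection{Persistence of small $p$-values}

\begin{lemma}\label{lem:stab}
Let $I$ be an interval unbounded above, with $u=\P(S_0\in I)>0$. For $0<h\le1$
and $0<x\le1/2$,
\begin{align}
\P(S_0\in I,\ S_h\notin I)&\le2u\sqrt{h\log(1/u)},\label{eq:stab}\\
\P\bigl(S_0\in I,\ \Lambda\{t\in[0,2x]:S_t\in I\}\le x\bigr)
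&\le4u\sqrt{x\log(1/u)}.\label{eq:soj}
\end{align}
\end{lemma}

\begin{proof}
Let $n=\lfloor1/h\rfloor\ge1/(2h)$. For $i\le n$, let $\xi_i=L_{ih}-L_{(i-1)h}$,
and let the $\xi_i'$ be copies of $\xi_1$, independent of each other and of $L$.
Put
\[
B=\ind{S_0\in I},\qquad B_i=\ind{S_0-\xi_i+\xi_i'\in I},\qquad
s_i=\operatorname{sign}(\xi_i-\xi_i').
\]
Each pair $(B,B_i)$ has the law of $(\ind{S_0\in I},\ind{S_h\in I})$. By
monotonicity, $|B-B_i|=s_i(B-B_i)$. Exchanging $\xi_i$ and $\xi_i'$ exchanges $B$
and $B_i$ and changes the sign of $s_i$. The left side of \eqref{eq:stab}
therefore equals $\frac12\E|B-B_i|=\E[s_iB]$ for each $i$.

The $s_i$ are independent, symmetric and bounded by $1$. By Jensen's inequality,
for $\theta>0$,
\[
\exp\Bigl(\theta\,\E\Bigl[\sum_is_i\Bigm|B=1\Bigr]\Bigr)
\le u^{-1}\E e^{\theta\sum_i s_i}\le u^{-1}e^{n\theta^2/2}.
\]
Optimizing in $\theta$ gives $\E[B\sum_is_i]\le u\sqrt{2n\log(1/u)}$. Dividing by
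$n$ proves \eqref{eq:stab}.

On the event in \eqref{eq:soj}, $S$ spends a time at least $x$ outside $I$ during
$[0,2x]$. By Markov's inequality, the probability of this event is at most
$x^{-1}\int_0^{2x}2u\sqrt{h\log(1/u)}\,dh\le4u\sqrt{x\log(1/u)}$.
\end{proof}

\subsection{Increasing additive functionals}

Call $\psi:\R\to[0,\infty)$ a \emph{score} if it is bounded and non-decreasing,
and set
\[
A(\psi)=\int_0^T\psi(S_t)\,dt .
\]
Every positive multiple of $N(r)$ has this form.

\begin{lemma}\label{lem:assoc}
For any countable family of scores,
$\P(A(\psi_j)<1\text{ for all }j)\ge\prod_j\P(A(\psi_j)<1)$.
\end{lemma}

\begin{proof}
It suffices to treat a finite family. We use three results of Esary, Proschan and
Walkup \cite{EPW}: non-decreasing functions of finitely many independent
variables are associated; association is preserved by convergence in law; and
associated variables satisfy the stated inequality.

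For fixed times $t_i$, the sums $(T/n)\sum_{i\le n}\psi_j(S_{t_i})$ are
non-decreasing functions of finitely many independent increments of $L$. Draw the
$t_i$ independently and uniformly in $[0,T]$, as in Lemma~5.3 of \cite{BDR}. The
strong law and Fubini's theorem then provide a deterministic sequence $(t_i)$
along which these sums converge almost surely to $A(\psi_j)$.
\end{proof}

The next result says that, for scores concentrated on rare events, Markov's
inequality improves by a factor $e$. It is proved in Section~\ref{sec:e}.

\begin{proposition}\label{prop:e}
Consider a sequence of triples $(L,T,\psi)$, where $T\ge1$ and $\psi$ is a score
with values in $\{0\}\cup[y_0,\infty)$. Suppose that $y_0\to\infty$ and
$0<\E A(\psi)\to0$ along the sequence. Then
\[
\limsup\frac{\P(A(\psi)\ge1)}{\E A(\psi)}\le\frac1e .
\]
\end{proposition}

\subsection{Three ranges of rejection volumes}

Put $r_0=e^{-K}=1/\log(1/\eps)$. For $0<a\le b$, define the score
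\[
\psi_{a,b}(x)=\frac{\ind{G(x)\le\eps b}}{a\vee(G(x)/\eps)} .
\]

\begin{lemma}\label{lem:ranges}
Let $\alpha\le1/8$.
\begin{itemize}
\item[(i)] The sum of $\E[1\wedge(2N(r)/r)]$ over $r=2^{-j}r_0$, $j\ge0$, is at
most $C\alpha$.
\item[(ii)] We have $\sup_{a\le r\le b}N(r)/r\le A(\psi_{a,b})$ and
$\E A(\psi_{a,b})\le\alpha(1+\log(b/a))$.
\item[(iii)] For $b>0$, the sum of $\E[(2N(r)/r-2\alpha)_+^2]$ over $r=2^jb$,
$j\ge1$, is at most $8\alpha/b$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We claim that, for $r\le r_0$, $t\in[0,T]$ and $x>0$,
\begin{equation}\label{eq:small}
\P\bigl(G(S_t)\le\eps r,\ N(r)\le x\bigr)\le4\eps r\sqrt{x\log(1/(\eps r))}.
\end{equation}
For $x>1/4$, the right side exceeds $\eps r$. For $x\le1/4$, one of $[t,t+2x]$
and $[t-2x,t]$ lies in $[0,T]$. The claim then follows from \eqref{eq:soj} and
reversibility, because $u\sqrt{\log(1/u)}$ increases on $(0,e^{-1/2})$.
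Consequently,
\[
\E\Bigl[1\wedge\frac{2N(r)}r\Bigr]
=\int_0^T\!\!\int_0^{2/r}\P\bigl(G(S_t)\le\eps r,\ N(r)<1/y\bigr)\,dy\,dt
\le12\alpha\sqrt{r\log(1/(\eps r))}.
\]
At $r=2^{-j}r_0$, this is at most $12\alpha\sqrt{2^{-j}(j+2)}$, which is
summable.

(ii) The first assertion holds pointwise for the integrands. The second follows
from
\[
\psi_{a,b}(x)=b^{-1}\ind{G(x)\le\eps b}+\int_a^b\ind{G(x)\le\eps r}\,r^{-2}\,dr .
\]

(iii) The variables $S_s$ and $S_t$ are independent when $|s-t|\ge1$, so
$\operatorname{Var}N(r)\le2\alpha r$. Since $\E[2N(r)/r]\le2\alpha$, the term
indexed by $r$ is at most $8\alpha/r$.
\end{proof}

\section{The worst-case FDR}\label{sec:main}

\subsection{Main results}

\begin{theorem}\label{thm:null}
As $\alpha\to0$, uniformly in $T\ge1$,
\begin{equation}\label{eq:main}
\FDR_0^*(\alpha,T)=1-\Bigl(\log\frac T\alpha\Bigr)^{-(1+o(1))\,\alpha/e}.
\end{equation}
The inequality ``$\ge$'' holds whenever $T/\alpha\to\infty$, and in particular
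for fixed $\alpha\in(0,1)$ as $T\to\infty$. It is attained by compound Poisson
noises with finitely many jump sizes, all positive integers.
\end{theorem}

Thus the nominal level is multiplied by $(1+o(1))K/e$ as long as $\alpha K\to0$,
and the worst FDR tends to $1$ when $\alpha K\to\infty$. Signals contribute one
more term.

\begin{theorem}\label{thm:signal}
Let $\alpha\le1/8$, $T\ge1$ and
\[
D=\log\log(T/\alpha)+\log(T\wedge\alpha^{-1}).
\]
Then
\begin{equation}\label{eq:signal}
c\,(1\wedge\alpha D)\le\FDR^*(\alpha,T)\le\alpha(D+C).
\end{equation}
The upper bound holds for every self-consistent procedure.
\end{theorem}

\begin{remark}
The upper bound uses the data only through the inequality $p_t\ge G(S_t)$ on
$\cH_0$, so it covers other kinds of alternatives. For example, suppose that
clumps with i.i.d.\ positive sizes arrive with Poisson intensity $\lambda(\cdot)$,
and let $H_t$ state that $\lambda\le\lambda_0$ on $(t,t+1]$. The usual thinning
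coupling gives the required inequality, with $L$ the compound Poisson process of
intensity $\lambda_0$.
\end{remark}

\subsection{Applications}

\subsubsection{Correcting the level}\label{sec:calib}

Substituting in \eqref{eq:main} and \eqref{eq:signal} gives the following.

\begin{corollary}\label{cor:calib}
Fix $a>0$ and use the nominal level $\alpha_T=a/\log\log T$. As $T\to\infty$,
\[
\FDR_0^*(\alpha_T,T)\to1-e^{-a/e},\qquad
\limsup\FDR^*(\alpha_T,T)\le a .
\]
\end{corollary}

To reach a target FDR $\alpha$ asymptotically, for all noises and signals,
$a=\alpha$ is therefore sufficient and $a\le e\log(1/(1-\alpha))$ is necessary.
For the global test, the latter value is exactly right.

Without PRDS, Theorem~4.1 of \cite{BDR} replaces the threshold $\eps r$ by
$\eps\beta_\nu(r)$, where $\beta_\nu(r)=\int_0^ru\,d\nu(u)$ and $\nu$ is a
probability measure on $(0,\infty)$. Since $\int_0^\infty\beta_\nu(r)r^{-2}dr=1$,
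a bound $\beta_\nu(r)\ge\kappa r$ on $[1,T]$ forces $\kappa\le1/(1+\log T)$.
Corollary~\ref{cor:calib} reduces this loss from $\log T$ to $\log\log T$.

\subsubsection{A fixed noise}

The failure does not require the noise to depend on $T$ or on $\alpha$.

\begin{corollary}\label{cor:fixed}
There is a compound Poisson process with positive integer jumps such that, for
$\mu\equiv0$ and every $\alpha\in(0,1)$, the step-up procedure satisfies
$\limsup_{T\to\infty}\FDR=1$.
\end{corollary}

\subsubsection{Finitely many moving sums}

Let $Y_j=f_j+\xi_j$, where the $\xi_j$ are i.i.d.\ with a known law. Fix integers
$m\ge w\ge1$. For $0\le i<m$, test ``$f_{i+1}+\dots+f_{i+w}\le0$'' with the exact
upper-tail $p$-value of $Y_{i+1}+\dots+Y_{i+w}$. Apply the Benjamini--Hochberg
procedure to these $m$ $p$-values, and put $T=m/w$.

\begin{corollary}\label{cor:finite}
For $\alpha\le1/8$, the usual FDR of this procedure is at most $\alpha(D+C)$,
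whatever the $f_j$ and the law of $\xi_1$. If $T/\alpha\to\infty$ and
$w\ge\log(T/\alpha)$, there are laws on the non-negative integers for which the
FDR at $f\equiv0$ is at least the right side of \eqref{eq:main}.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:e}}\label{sec:e}

We use the following form of the Bernstein--Widder theorem
\cite[Section~4.4]{BCR}. Let $g$ be bounded and continuous on $[0,\infty)$, with
$\sum_{i,j}c_ic_jg(x_i+x_j)\ge0$ for all finite families $c_i\in\R$, $x_i\ge0$.
Then $g$ is the Laplace transform of a finite positive measure on $[0,\infty)$.

Write $Y_t=\psi(S_t)$, $A=A(\psi)$ and $m=\E Y_0$, so that $\E A=Tm$. Let $\P^0$
be the probability with density $Y_0/m$ with respect to $\P$. Fix an integer
$n\ge3$, and put
\[
\delta=1/n,\qquad U=\int_{-\delta}^0Y_t\,dt,\qquad V=\int_0^\delta Y_t\,dt .
\]
Limits are taken along the sequence of triples, with $n$ fixed.

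\medskip\noindent\textit{Step 1: a cluster of bounded mass is short.} We show
that, for fixed $M,\gamma>0$,
\begin{equation}\label{eq:local}
\P^0\Bigl(V\le M,\ \int_\delta^TY_t\,dt>2\gamma\Bigr)\to0 .
\end{equation}
The integral over $[1,T]$ is independent of $Y_0$. It therefore exceeds $\gamma$
with $\P^0$-probability at most $\E A/\gamma\to0$. It remains to treat
$W=\int_\delta^1Y_t\,dt$.

Let $Z=L_1-L_\delta$, $\varphi=\E[Y_0\mid Z]$ and $\theta=y_0^{-1/2}$. The
variable $W$ depends only on the increments of $L$ after time $\delta$. Given
these increments, the mean of $Y_0$ is $\varphi$. Hence
\begin{equation}\label{eq:lowphi}
\E[Y_0\ind{W>\gamma,\ \varphi\le\theta}]\le\theta\,\P(W>\gamma)\le\theta m/\gamma .
\end{equation}

To handle $\varphi>\theta$, note that $(S_{\delta h}-Z)_{0\le h\le1}$ is
independent of $Z$ and has the law of the window process of the L\'evy process
$(L_{\delta t})_t$. Lemma~\ref{lem:stab} thus applies conditionally on $Z$. For
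$y>0$, put $\bar y=y\vee y_0$ and $u_y=\P(Y_0>y\mid Z)$. If $V\le M$, then
\[
\Lambda\{h\in[0,1]:Y_{\delta h}>y\}\le M/(\delta\bar y),
\]
and the right side is at most $1/2$ once $y_0$ is large. We apply \eqref{eq:soj}
when $u_y\ge\bar y^{-2}$, and the trivial bound $u_y$ otherwise. For large $y_0$
this gives
\[
\P(Y_0>y,\ V\le M\mid Z)\le\bar y^{-2}+\eta u_y,\qquad
\eta=4\sqrt{\frac{2M\log y_0}{\delta y_0}}\to0 .
\]
Integrating in $y$, we get $\E[Y_0\ind{V\le M}\mid Z]\le2\theta^2+\eta\varphi$.
On $\{\varphi>\theta\}$ this is at most $(2\theta+\eta)\varphi$. Therefore
\[
\E[Y_0\ind{V\le M,\ \varphi>\theta}]\le(2\theta+\eta)m .
\]
Together with \eqref{eq:lowphi}, this proves \eqref{eq:local}. By reversibility,
the same statement holds for $U$ and $\int_{-T}^{-\delta}Y_t\,dt$.

\medskip\noindent\textit{Step 2: past and future belong to an exchangeable
family.} For every bounded measurable $\chi$, we claim that
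\begin{equation}\label{eq:exch}
\E^0[\chi(U)\chi(V)]\ge-\|\chi\|_\infty^2/(n-1).
\end{equation}
For $0\le h\le\delta$, define
\begin{align*}
\xi_i(h)&=L_{(i-1)\delta+h}-L_{(i-1)\delta}\quad(1\le i<n),
&\xi_n(h)&=L_1-L_{(1-h)-},\\
\xi_1'(h)&=L_{1+h}-L_1,
&\xi_n'(h)&=L_0-L_{(-h)-}.
\end{align*}
Add further independent copies $\xi_2',\dots,\xi_{n-1}'$. These $2n$ paths are
i.i.d., and $S_0=\sum_i\xi_i(\delta)$ almost surely. The density $Y_0/m$ is
symmetric in the pairs $(\xi_i,\xi_i')$, so the variables
\[
V_i=\int_0^\delta\psi\bigl(S_0-\xi_i(h)+\xi_i'(h)\bigr)\,dh,\qquad 1\le i\le n,
\]
are exchangeable under $\P^0$. Moreover, $V_1=V$ and $V_n=U$. Expanding
$\E^0(\sum_i\chi(V_i))^2\ge0$ gives \eqref{eq:exch}.

\medskip\noindent\textit{Step 3: positive definiteness in the limit.} Let $Q$ be
the law of $A$, restricted to $(0,\infty)$ and divided by $\E A$. Then
$\int x\,dQ=1$. Pass to a subsequence that realizes the upper limit in the
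proposition and along which $Q$ converges vaguely on $(0,\infty)$ to a measure
$Q_\infty$. Since $Q[x,\infty)\le1/x$, we have
\begin{equation}\label{eq:vague}
\limsup\frac{\P(A\ge1)}{\E A}\le Q_\infty[1,\infty),\qquad
\int x\,dQ_\infty\le1 .
\end{equation}
Let $\chi$ be continuous with compact support in $(0,\infty)$. The substitution
$a=\int_0^tY$ gives the pathwise identity
\[
(\chi*\chi)(A)=\int_0^A\chi(a)\chi(A-a)\,da
=\int_0^TY_t\,\chi\Bigl(\int_0^tY\Bigr)\chi\Bigl(\int_t^TY\Bigr)dt .
\]
Taking expectations and using stationarity,
\[
\int\chi*\chi\,dQ=\frac1T\int_0^T
\E^0\Bigl[\chi\Bigl(\int_{-t}^0Y\Bigr)\chi\Bigl(\int_0^{T-t}Y\Bigr)\Bigr]dt .
\]
Take $M$ to the right of the support of $\chi$, and let $t\in[\delta,T-\delta]$.
If $V>M$, both $\chi(V)$ and $\chi(\int_0^{T-t}Y)$ vanish. By \eqref{eq:local} and
the uniform continuity of $\chi$, their difference therefore tends to $0$ in
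$\P^0$-probability, uniformly in $t$. The same holds for $\chi(U)$ and the other
factor. Now \eqref{eq:exch} yields
\[
\int\chi*\chi\,dQ_\infty\ge-\|\chi\|_\infty^2\Bigl(\frac2n+\frac1{n-1}\Bigr).
\]
Since $n$ is arbitrary, $\int\chi*\chi\,dQ_\infty\ge0$.

\medskip\noindent\textit{Step 4: conclusion.} Fix $\gamma\in(0,1)$ and a
continuous probability density $\kappa$ with compact support in $(0,\gamma/2)$.
The function
\[
g(x)=\int(\kappa*\kappa)(z-x)\,dQ_\infty(z),\qquad x\ge0,
\]
is bounded and continuous. Step~3, applied to $\chi=\sum_ic_i\kappa(\cdot-x_i)$,
gives $\sum_{i,j} c_ic_jg(x_i+x_j)\ge0$. Thus
$g(x)=\int e^{-\lambda x}d\tau(\lambda)$ for a positive measure $\tau$. We have
\[
\int\lambda^{-2}d\tau=\int_0^\infty xg(x)\,dx\le\int z\,dQ_\infty(z)\le1,
\]
and in particular $\tau\{0\}=0$. Using $se^{-s}\le1/e$,
\[
Q_\infty[1,\infty)\le\int_{1-\gamma}^\infty g(x)\,dx
=\int\lambda^{-1}e^{-\lambda(1-\gamma)}\,d\tau(\lambda)\le\frac1{e(1-\gamma)} .
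\]
Let $\gamma\to0$ and use \eqref{eq:vague}. \qed

\subsection{The upper bounds}

\textit{Theorem~\ref{thm:null}.} Let $\alpha\to0$, so that $K\to\infty$. All
$o(1)$ terms below are uniform in $L$ and $T$. Put $b=K^{-1/2}$ and
$k=(K\wedge\alpha^{-1})^{1/2}$, and consider the following events:
\begin{itemize}
\item[(a)] $A(\psi_{be^{-jk},\,be^{-(j-1)k}})\ge1$, for
$1\le j\le\lceil K/k\rceil$;
\item[(b)] $2N(r)/r\ge1$, for $r=2^{-j}r_0$ with $j\ge0$, and for $r=2^jb$ with
$j\ge1$.
\end{itemize}
If none of them occurs, then $N(r)<r$ for all $r>0$. Indeed, the events (a) cover
$[r_0,b]$ by Lemma~\ref{lem:ranges}(ii), and the events (b) cover the remaining
$r$ because $N$ is non-decreasing.

The scores in (a) take values in $\{0\}\cup[\sqrt K,\infty)$, and their
functionals have mean at most $\alpha(1+k)\to0$. By Proposition~\ref{prop:e}, each
event (a) has probability at most $(e^{-1}+o(1))\alpha(1+k)$. By
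Lemma~\ref{lem:ranges}(i) and (iii), the probabilities of the events (b) sum to
$O(\alpha\sqrt K)$. Each of them is also at most $2\alpha$, by Markov's
inequality. All the individual probabilities thus tend to $0$ uniformly, and
Lemma~\ref{lem:assoc} gives
\[
-\log\P(\hat r=0)\le(1+o(1))\Bigl(\Bigl\lceil\frac Kk\Bigr\rceil
\frac{\alpha(1+k)}e+O(\alpha\sqrt K)\Bigr)=(1+o(1))\frac{\alpha K}e .
\]
By \eqref{eq:null}, this is the inequality ``$\le$'' in \eqref{eq:main}.

\medskip\noindent\textit{Theorem~\ref{thm:signal}.} Put $b=T\wedge\alpha^{-1}$
and combine \eqref{eq:link} with Lemma~\ref{lem:ranges}. The event
$\Lambda(R)\le r_0$ contributes at most $C\alpha$ to the FDR, by (i). The event
$r_0<\Lambda(R)\le b$ contributes at most $\alpha(1+K+\log b)$, by (ii). The
event $\Lambda(R)>b$ is possible only if $b=1/\alpha$. By (iii), it then
contributes at most $2\alpha+\sqrt{8\alpha/b}\le5\alpha$. \qed

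\subsection{The lower bound in Theorem~\ref{thm:null}}\label{sec:lower}

Let $\eps\to0$ and put $q=\lfloor e^K/(10K)\rfloor$. Then $\log q\sim K$ and
$q^{2q}\le\eps^{-1/5}$. Choose an integer $M>q$ such that a Poisson variable of
mean $1/q$ is at least $M$ with probability at most $\eps/(4q)$. Let $L$ be the
compound Poisson process with
\begin{itemize}
\item \emph{unit jumps}, of size $1$ and rate $1/q$;
\item for $2\le n<q$, \emph{large jumps of type $n$}, of size $M-n+n/q$ and rate
$\lambda_n=\dfrac{\eps\,n!\,q^n}{n(n+1)}$.
\end{itemize}
Multiplying $L$ by $q$ makes the jumps integers and does not change the
$p$-values. The total rate of the large jumps is at most
$\eps q^{2q}\le\eps^{4/5}$.

A large jump of type $n$ and $n$ unit jumps add up to $x_n=M+n/q$. We first show
that, for small $\eps$,
\begin{equation}\label{eq:tail}
G(x_n)\le\frac\eps n-\frac\eps{3q},\qquad 2\le n<q .
\end{equation}
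Windows without a large jump contribute at most $\eps/(4q)$ to $G(x_n)$. Windows
with several contribute at most $\eps^{8/5}\le\eps/(4q)$. A window with one large
jump, of type $k$, needs at least $k$ unit jumps if $k\ge n$, and at least $k+1$
if $k<n$. There are $j$ or more unit jumps with probability at most $q^{-j}/j!$.
These windows therefore contribute at most
\[
\sum_{k=n}^{q-1}\frac\eps{k(k+1)}+\sum_{k=2}^{n-1}\frac\eps{qk(k+1)^2}
\le\frac\eps n-\frac\eps q+\frac\eps{6q}.
\]
Adding the three contributions proves \eqref{eq:tail}.

Fix $B\ge4$ and cut $[0,T+1]$ into $J=\lceil T/B\rceil$ blocks of equal length
$b+1$. Then $1\le b\le B$ and $Jb\ge(1-1/B)T$. For the first block, let $E_n$ be
the following event. The block contains one large jump of type $n$, exactly $n$
unit jumps, and no other jump; the earliest occurs at a time $z\in[1/n,b]$; and
the others occur in $(z,z+1-1/n)$.

On $E_n$ we have $S_t=x_n$ for $t\in[z-1/n,z)$. By \eqref{eq:tail},
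$N(1/n)\ge1/n$, so $\hat r>0$. The total jump rate tends to $0$, and any of the
$n+1$ jumps may be the earliest. Hence, uniformly in $n$,
\[
\P(E_n)=(1-o(1))\,\lambda_n\frac{q^{-n}}{n!}\,(n+1)
\Bigl(b-\frac1n\Bigr)\Bigl(1-\frac1n\Bigr)^n
=(1-o(1))\,\frac\eps n\Bigl(b-\frac1n\Bigr)\Bigl(1-\frac1n\Bigr)^n .
\]
The $E_n$ are disjoint, so their union has probability $(1+o(1))\eps bK/e$. The
corresponding events in the $J$ blocks are independent, and each forces
$\hat r>0$. Thus
\[
\P(\hat r=0)\le\exp\{-(1-o(1))(1-1/B)\,\alpha K/e\}.
\]
Since $B$ is arbitrary, Theorem~\ref{thm:null} follows. \qed

\subsection{The lower bound in Theorem~\ref{thm:signal}}

Section~\ref{sec:lower} gives $\FDR^*\ge c(1\wedge\alpha K)$ when $T/\alpha$
exceeds an absolute constant. Otherwise $K$ is bounded, and we use a Poisson noise
of rate $\eps/2$ with no signal. A jump in $[1/2,T+1/2]$ gives $N(1/2)\ge1/2$, so
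the FDR is at least $1-e^{-\alpha/2}$. Hence $\FDR^*\ge c(1\wedge\alpha K)$ in all
cases.

If $T\wedge\alpha^{-1}$ is below an absolute constant, then $D\le CK$, because
$K\ge\log\log8>0$. If not, Lemma~\ref{lem:app} in the Appendix gives
$\FDR^*\ge c\alpha\log(T\wedge\alpha^{-1})$. The larger of the two bounds proves
\eqref{eq:signal}. \qed

\subsection{Proofs of Corollaries~\ref{cor:fixed} and~\ref{cor:finite}}

\textit{Corollary~\ref{cor:fixed}.} Put $\alpha_i=1/(i+1)$. Let $L^{(i)}$ be the
integer-valued noise of Section~\ref{sec:lower} for $(\alpha_i,T_i)$, with
parameters $\eps_i$ and $q_i$. Take these noises independent, and put
$\sigma_i=\eps_i/(6q_i)$. We choose $T_i\ge i$ and positive integers $\Delta_i$
inductively. First take $T_i$ so large that
\begin{itemize}
\item one of the events $E_n$ occurs in some block with probability at least
$1-1/i$;
\item for $i\ge2$, the total jump rate of $L^{(i)}$ is at most
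$2^{-i}\min_{j<i}\sigma_j$.
\end{itemize}
Then take $\Delta_i$ so large that
$\P(\sum_{j<i}\Delta_jL_1^{(j)}\ge\Delta_i)\le\sigma_i$.

The process $L=\sum_i\Delta_iL^{(i)}$ is compound Poisson. Outside an event of
probability $2\sigma_i$, the terms $j\ne i$ contribute less than $\Delta_i$ to
$L_1$, while the $i$th term is a multiple of $\Delta_i$. By \eqref{eq:tail}, the
tail function of $L_1$ at the threshold $\Delta_iq_ix_n$ of stage $i$ is at most
$\eps_i/n$. All jumps are positive, so the events $E_n$ for $L^{(i)}$ still force
$\hat r>0$ at $(\alpha_i,T_i)$. Finally, $\P(\hat r>0)$ is non-decreasing in
$\alpha$. \qed

\medskip\noindent\textit{Corollary~\ref{cor:finite}.} Place test $i$ at $t=i/w$
and give it mass $1/w$. The step-up procedure for this measure is the
Benjamini--Hochberg procedure. Inequality \eqref{eq:link} and parts (ii) and (iii)
of Lemma~\ref{lem:ranges} hold with the same proofs. So does \eqref{eq:stab} when
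$h$ is a multiple of $1/w$.

It remains to check \eqref{eq:small} for $x\le1/4$. Its left side vanishes if
$x<1/w$. Otherwise put $j=\lfloor xw\rfloor$. There are $2j$ consecutive
neighbours of $t$ on one side, and on the event in \eqref{eq:small} at least $j$
of them have $G(S)>\eps r$. Markov's inequality and \eqref{eq:stab} give
\eqref{eq:small} with $6$ in place of $4$. The upper bound follows as before.

For the lower bound, let the $\xi_j$ be the increments, over steps of length
$1/w$, of the integer-valued noise of Section~\ref{sec:lower}. For small $\eps$ we
have $w\ge3q$. On $E_n$, the interval $[z-1/n,z)$ contains
$k\ge w/n-1\ge w(1/n-1/(3q))$ grid points. By \eqref{eq:tail}, their $p$-values
are at most $\eps k/w=\alpha k/m$, so they are rejected. \qed

\section{Discussion}\label{sec:disc}

\subsection{Small rejection sets}

The iterated logarithm comes from rejection sets smaller than one window. Suppose
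that the output of the step-up procedure is discarded whenever $\hat r<a$, for a
fixed $a\le1/\alpha$. For $\alpha\le1/8$, parts (ii) and (iii) of
Lemma~\ref{lem:ranges} then bound the FDR by $\alpha\{6+\log(1/(a\alpha))\}$, for
every $T$. The price is the loss of small discoveries, which are often the purpose
of a scan.

The noises in our lower bounds are specially built, and $\log\log T$ grows very
slowly. The results describe what can be guaranteed from independent increments
alone. They do not show that the FDR is visibly inflated in common models at
practical sample sizes, and we have not optimized $c$ or $C$.

\subsection{Open questions}

In the presence of signals, Corollary~\ref{cor:calib} determines the best
correction only up to a factor close to $e$. For fixed $\alpha$, we do not know
the exact exponent in \eqref{eq:main}, only its first-order term $\alpha/e$. It
would also be useful to know which compound Poisson noises need no correction, in
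particular whether geometric clump sizes do, and what replaces $1/e$ for windows
in higher dimension.

\appendix
\section{Appendix: the effect of signals}

\begin{lemma}\label{lem:app}
If $T\wedge\alpha^{-1}$ exceeds an absolute constant, then
$\FDR^*(\alpha,T)\ge c\alpha\log(T\wedge\alpha^{-1})$.
\end{lemma}

\begin{proof}
Let $T\wedge\alpha^{-1}\to\infty$ and put
$J=\lfloor\frac15\log_2(T\wedge\alpha^{-1})\rfloor$. Then $T\ge2^{5J}$,
$\alpha\le2^{-5J}$ and $\eps\le2^{-10J}$. We build $J$ kinds of null excursions,
and a signal that makes the step-up threshold stop exactly at the $p$-value of
whichever kind occurs.

\medskip\noindent\textit{The noise.} Let $L$ be compound Poisson. For
$1\le k\le J$, it has large jumps of type $k$, with size $M-4^k$ and rate
$\lambda_k=4\eps8^J2^k$. It also has small jumps of type $k$, with size
$2\cdot4^k$ and rate $\beta_k=4^{-J-k}$. Here $M\ge8\cdot4^J$ is so large that the
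small jumps in $[0,T+1]$ sum to more than $M/4$ with probability at most $\eps$.
The total rates satisfy $\lambda_*\le8\eps16^J$ and $\beta_*\le4^{-J}/3$. Hence
\[
(T+1)\lambda_*\to0,\qquad\lambda_*^2=o(\eps),\qquad
\lambda_*\beta_*^2\le\eps,\qquad\lambda_k\beta_k=4\eps2^{J-k}.
\]

Put $x_k=M+4^k$ and $\rho_k=G(x_k)/\eps$. Three kinds of windows each contribute
at most $\eps$ to $G(x_k)$: those with no large jump, those with several, and
those with one large and several small jumps. A large jump alone does not reach
$x_k$. A large jump of type $i$ and a small jump of type $j$ reach $x_k$ only if
$j\ge i\vee k$. Such pairs contribute at most
$2\sum_{j\ge k}\lambda_j\beta_j\le16\eps2^{J-k}$. Also,
$\P(S_0=x_k)\ge\lambda_k\beta_k/2$. Therefore
\[
\rho_k\le19\cdot2^{J-k},\qquad\rho_J\ge2,\qquad\rho_k-\rho_{k+1}\ge2\quad(k<J).
\]
Finally, $G(M-4)\ge\lambda_1/2\ge4\eps\rho_1$.

\medskip\noindent\textit{The signal.} Let $h=1/(4JT)$,
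$z_k=\rho_k-\frac14-(J+1-k)h$ and $z_{J+1}=0$. Let $\mathcal I$ be the set of even
integers in $[\rho_1+1,T-1]$, so that $|\mathcal I|\sim T/2$. For $1\le k\le J$
and $i\in\mathcal I$, set
\[
\mu=\begin{cases}
x_k&\text{on }[z_{k+1},z_k),\\
0&\text{on }I_i=[i,i+\frac14),\\
2\cdot4^k&\text{on }I_{i,k}=[i+\frac12+(k-1)h,\ i+\frac12+kh),\\
-2M&\text{elsewhere.}
\end{cases}
\]
The intervals $I_{i,k}$ have total length at most $1/4$.

\medskip\noindent\textit{The events.} Let $E_{i,k}$ be the event that both of the
following hold.
\begin{itemize}
\item[(a)] The only jumps in $(i,i+2]$ are a small jump of type $k$ in
$(i+\frac14,i+\frac12)$ and a large jump of type $k$ in $(i+\frac34,i+1)$.
\item[(b)] The rest of $(0,T+1]$ contains no large jump. Its small jumps sum to
at most $M/4$, and none lies in $(0,\rho_1+1]$. For all $r\ge1$, the set of
$t\in\bigcup_{i'\ne i}I_{i'}$ with $G(S_t)\le\eps r$ has measure less than $r/2$.
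\end{itemize}
Conditions (a) and (b) depend on disjoint parts of the noise. Condition (b) has
probability tending to $1$, uniformly in $i$; for its last requirement, use
Lemma~\ref{lem:ranges}(iii) with $b=1$. Hence
\[
\P(E_{i,k})=(1-o(1))\lambda_k\beta_k/16\ge c\,\eps\rho_k .
\]
These events are disjoint, since each fixes the position and type of the only
large jump.

On $E_{i,k}$, the statistic $S_t+\mu(t)$ equals $x_j$ on $[z_{j+1},z_j)$ and $x_k$
on $I_i$. It is at least $x_k$ on $I_{i,j}$ for $j\ge k$. Everywhere else it is at
most $M-4$, so that $p_t\ge4\eps\rho_1$. Where $\mu=-2M$ it is negative, so that
$p_t=1$.

Let $\rho_k\le r<4\rho_1$, and let $j\le k$ be the smallest index with
$\rho_j\le r$. Then
\[
\Lambda\{t:p_t\le\eps r\}=z_j+\tfrac14+(J+1-k)h=\rho_j-(k-j)h .
\]
This equals $r$ when $r=\rho_k$ and is less than $r$ otherwise. For
$4\rho_1\le r\le T$, the volume is at most $z_1+\frac12+r/2<r$. Thus
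$\hat r=\rho_k$, the null interval $I_i$ is rejected, and $\FDP\ge1/(4\rho_k)$.
Summing over $i$ and $k$ gives $\FDR\ge c\,\eps|\mathcal I|J\ge c\,\alpha J$.
\end{proof}

\end{document}
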